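\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}
\def\RR{\mathbb R}
\def\HH{\mathcal H}
\def\LL{\mathscr L}
\def\PP{\mathcal P}
\def\NNN{\mathcal N}
\def\xx{\mathbf{x}}
\def\zz{\mathbf{z}}
\def\one{\mathbf 1}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Prob}{Prob}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\allowdisplaybreaks
\begin{document}
\title{Optimal rates for regularized learning with unbounded kernels\\ under general source condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known optimal rates for spectral regularization under a general source condition require a bounded kernel. We replace boundedness by a single moment of order $q>1$ of the diagonal of the kernel. For eigenvalues of order $n^{-b}$ and an arbitrary index function, we give a necessary and sufficient condition for the classical rates to remain valid. They hold for all index functions if and only if $q\ge b+1$. We also find the minimax error when the condition fails, in both the $\LL^2$-norm and the RKHS-norm, with the exact dependence on the confidence level and no logarithmic loss. This second result covers every index function when $q\le2$ or the kernel is bounded, and needs a mild regularity condition otherwise. For $q<2$, the rate of every learning algorithm saturates as the smoothness of the target grows.
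\end{abstract}

\section{Introduction}
Regularized learning algorithms estimate a function from $m$ random examples by applying a filter to an empirical version of the integral operator $L_K$ of a kernel $K$. Their accuracy depends on the decay $t_n\asymp n^{-b}$ of the eigenvalues of $L_K$ and on a source condition $f_\HH=\phi(L_K)g$ for the target. Caponnetto and De Vito \cite{CDV} found the optimal rates for Tikhonov regularization with $\phi(t)=t^r$, and Blanchard and M\"ucke \cite{BM} did so for general filters. Building on Bauer et al.\ \cite{BPR}, Rastogi and Sampath \cite{RS} treated vector-valued functions and index functions $\phi$ that are products of an operator monotone function and a Lipschitz function. They proved that the optimal rates in the RKHS-norm and in the $\LL^2$-norm are, respectively,
\begin{equation}\label{classical}
\phi(\la_m)\quad\text{and}\quad\sqrt{\la_m}\,\phi(\la_m),\qquad\text{where }\la_m=\Psi^{-1}(m^{-1/2}),\quad\Psi(t)=t^{\frac12+\frac1{2b}}\phi(t).
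\end{equation}
At confidence $1-\eta$ their upper bounds are multiplied by $\log(4/\eta)$. Lin et al.\ \cite{LRRC} extended the analysis to targets outside the hypothesis space. Gupta and Sivananthan \cite{GS} obtained (\ref{classical}) for every index function covered by a finite qualification. All these results assume that the kernel is bounded, as do the more recent bounds in Sobolev norms \cite{FS,Meunier,WW,ZLL}. This excludes linear and polynomial kernels with unbounded inputs, and in particular most models of functional linear regression.

Here we assume only that $K(x,x)$ has a moment of order $q\in(1,\infty]$, the case $q=\infty$ being that of a bounded kernel. We prove two main results.

The first identifies exactly when (\ref{classical}) survives (Theorem \ref{thm.iff} and Corollary \ref{cor.thresholds}). The rates hold for all index functions if and only if $q\ge b+1$, and for all the products considered in \cite{RS} if and only if $q\ge2$. For $\phi(t)=t^r$ they hold if and only if
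$$1-\frac1q\ \ge\ \frac{b\max(1,r)}{2br+b+1}.$$
Whenever the rates can be attained at all, they are attained by the usual algorithms with the usual parameter $\la_m$.

The second result determines the minimax error on both sides of this threshold, as a function of $m$ and $\eta$ jointly (Theorems \ref{thm.rate} and \ref{thm.lower}). Put $\delta=(\log(1/\eta)/m)^{1-1/q}$. With probability $\eta$, a part of $L_K$ of size $\delta$ can be missing from the sample altogether. This part hides directions with eigenvalue below $\delta$, and it also tilts the leading eigenvectors of $L_K$, in terms of which the source condition is stated. As a result $\phi(\la)$ has to be replaced by
$$\max\Big\{\phi(\la),\ \delta\max_{t\ge\la}\frac{\phi(t)}t\Big\},\qquad\la\ge\delta.$$
The resulting rates are attained by spectral regularization after the examples with very large $K(x,x)$ have been discarded. For bounded kernels nothing is discarded, and the result replaces the factor $\log(4/\eta)$ of \cite{RS,GS} by the optimal dependence on $\eta$, for every index function. For $2<q<\infty$ this second result, unlike the first, needs the regularity condition (\ref{regular}) on $\phi$. The upper bounds hold for every vector-valued kernel. The lower bounds are proved for the linear kernel on a Hilbert space.

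Section 2 sets out the model and the assumptions. Section 3 contains the upper rates, then the lower rates, and finally their comparison.

\section{Learning with unbounded kernels: Notations and assumptions}
Let $X$ be a measurable space and $Y$ a real separable Hilbert space. The sample $\zz=((x_i,y_i))_{i=1}^m$ is drawn independently from a probability measure $\rho$ on $X\times Y$ with marginal $\rho_X$. We write $\|\cdot\|_\rho$ for the norm of $\LL^2_{\rho_X}$.

\subsection{The hypothesis space and the class of probability measures}
Let $\HH$ be a separable reproducing kernel Hilbert space (RKHS) of measurable functions $X\to Y$. The operators $K_x:Y\to\HH$ are defined by $K_x^*f=f(x)$. We assume that they are Hilbert--Schmidt and put
$$k(x)=\Tr(K_x^*K_x),$$
so that $k(x)=K(x,x)$ for a scalar kernel. For a fixed $q\in(1,\infty]$ we require
\begin{equation}\label{moment}
\int_Xk(x)^q\,d\rho_X(x)\le1\quad\text{if }q<\infty,\qquad\quad k\le1\ \text{ almost surely}\quad\text{if }q=\infty.
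\end{equation}
Any finite bound is reduced to $1$ by rescaling the kernel. The operator $L=L_K=E(K_xK_x^*)$ on $\HH$ is positive, $\Tr L\le1$, and $\|f\|_\rho=\|L^{1/2}f\|_\HH$ for $f\in\HH$. To treat both norms together we write
$$\|f\|_{(0)}=\|f\|_\HH,\qquad\|f\|_{(1/2)}=\|f\|_\rho,$$
and $s$ always denotes $0$ or $1/2$. Norms without a subscript are those of $\HH$, of $Y$, or of operators.

An \emph{index function} is a continuous nondecreasing function $\phi$ on $[0,1]$ with $\phi(0)=0$ and $\phi(t)>0$ for $t>0$. We normalize it by $\phi(1)=1$. Given $M,\Sigma,R>0$, the class $\PP^q_\phi$ consists of the measures $\rho$ that satisfy (\ref{moment}) and the following conditions, which are those of \cite{RS}.
\begin{enumerate}[(i)]
\item $E\|y\|^2<\infty$, and $E\|y-f(x)\|^2$ has a minimizer $f_\HH$ over $\HH$.
\item The residual $\epsilon=y-f_\HH(x)$ satisfies, almost surely,
\begin{equation}\label{noise}
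E\Big(e^{\|\epsilon\|/M}-\frac{\|\epsilon\|}M-1\ \Big|\ x\Big)\le\frac{\Sigma^2}{2M^2}.
\end{equation}
\item $f_\HH=\phi(L)g$ for some $g\in\HH$ with $\|g\|\le R$.
\end{enumerate}
Condition (i) gives $E(K_x\epsilon)=0$; we do not assume $E(\epsilon|x)=0$. The subclass $\PP^q_{\phi,b}$ is defined by the further requirement that the positive eigenvalues $t_1\ge t_2\ge\cdots$ of $L$ satisfy
\begin{equation}\label{decay}
\alpha n^{-b}\le t_n\le\beta n^{-b}\qquad(n\ge1),
\end{equation}
with fixed $b>1$ and $\alpha,\beta>0$. On this subclass the effective dimension obeys
\begin{equation}\label{effdim}
\NNN(\la):=\Tr\big((L+\la I)^{-1}L\big)\le\int_0^\infty\frac{dx}{1+\la x^b/\beta}\le\frac{b}{b-1}\Big(\frac\beta\la\Big)^{1/b}.
\end{equation}

Throughout, the confidence level satisfies $e^{-m}\le\eta\le1/16$, and
\begin{equation}\label{delta}
\ell=\log\frac1\eta,\qquad\delta=\Big(\frac\ell m\Big)^{1-1/q},\qquad a=\min\Big\{1,\frac1{2(1-1/q)}\Big\}.
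\end{equation}
Thus $a=1$ for $q\le2$, while $\delta^a=\sqrt{\ell/m}$ for $q\ge2$. The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise they do not depend on $m$, $\eta$, $\la$, $\rho$ or the kernel, and $\asymp$ means equality up to such constants.

\section{Convergence analysis}
We first bound the error of the regularized estimators, then the error of an arbitrary algorithm from below, and then compare the two.

\subsection{Upper rates for general regularization schemes}
The following is the usual notion of regularization \cite{BPR}, with its constants merged into one.

\begin{defi}
Measurable functions $g_\la:[0,\infty)\to\RR$, $0<\la\le1$, form a regularization with qualification $p$ if, with $r_\la(t)=1-tg_\la(t)$ and some constant $B$,
$$|g_\la(t)|\le\frac B{t+\la},\qquad|r_\la(t)|\le B\Big(\frac\la{t+\la}\Big)^p.$$
We call $g_\la$ admissible for $(\phi,s)$ in either of two cases:
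\begin{enumerate}[(a)]
\item its qualification covers $t^s\phi(t)$, that is, $t^{p-s}/\phi(t)$ is nondecreasing on $(0,1]$;
\item it is the spectral cut-off $g_\la(t)=t^{-1}\one\{t>\la/2\}$.
\end{enumerate}
\end{defi}
The cut-off is admissible for every index function. A scheme given only on a bounded interval containing $[0,1]$, such as the Landweber iteration, can be extended by $g_\la(t)=1/t$.

Fix $D\ge1$. Put $U=D(m/\ell)^{1/q}$ and $\chi(x)=\one\{k(x)\le U\}$. The \emph{trimmed estimator} is
\begin{equation}\label{estimator}
f_{\zz,\la}=g_\la(L_\xx)\,\frac1m\sum_{i=1}^m\chi(x_i)K_{x_i}y_i,\qquad L_\xx=\frac1m\sum_{i=1}^m\chi(x_i)K_{x_i}K_{x_i}^*.
\end{equation}
With $\chi\equiv1$ this is the estimator of \cite{BPR,RS}, which we call \emph{untrimmed}. For $q=\infty$ the two coincide almost surely. From (\ref{moment}) and Markov's inequality,
\begin{equation}\label{tails}
\frac{U\ell}m=D\delta,\qquad E(1-\chi)\le\frac\ell m,\qquad\|L-EL_\xx\|\le E\big((1-\chi)k\big)\le\delta.
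\end{equation}
We consider the parameters
\begin{equation}\label{range}
\delta/D\le\la\le1,\qquad\text{and in addition }\ Dm\la\ge\log(1/\la)\ \text{ if }q=\infty.
\end{equation}
In Propositions \ref{prop.operator}--\ref{prop.subspace} we assume $\rho\in\PP^q_\phi$ and (\ref{range}), and the constants depend only on $q$ and $D$.

We need a Bernstein inequality in which the confidence level multiplies only the weak variance. Inequalities of this kind are known, see for instance \cite{EL}. We include a short proof of the form used here.

\begin{prop}\label{prop.bernstein}
Let $\zeta,\zeta_1,\ldots,\zeta_m$ be i.i.d.\ in $\HH$, and let $Q,S,W>0$ satisfy
$$E\big(\|\zeta\|^2e^{\|\zeta\|/Q}\big)\le S^2,\qquad\sup_{\|h\|\le1}E\big(\langle h,\zeta\rangle^2e^{\|\zeta\|/Q}\big)\le W^2.$$
Then for $u>0$, with probability at least $1-e^{-u}$,
$$\Big\|\frac1m\sum_{i=1}^m\zeta_i\Big\|\le\|E\zeta\|+S\sqrt{\frac2m}+2W\sqrt{\frac um}+\frac{4Qu}m.$$
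\end{prop}
\begin{proof}
Let $d=S\sqrt{m/2}$ and $F(v)=(d^2+\|v\|^2)^{1/2}$. This function is convex and $1$-Lipschitz. For fixed $v$ and $h=v/F(v)$, these properties and the concavity of the square root give
$$F(v+\zeta)-F(v)=\langle h,\zeta\rangle+\varrho,\qquad0\le\varrho\le\min\{2\|\zeta\|,\ \|\zeta\|^2/(2d)\}.$$
Let $0<t\le1/(4Q)$. Using $e^x\le1+x+\frac12x^2e^{|x|}$ and $e^x\le1+xe^x$, we get
$$Ee^{t(F(v+\zeta)-F(v))}\le\tfrac12Ee^{2t\langle h,\zeta\rangle}+\tfrac12Ee^{2t\varrho}\le1+t\|E\zeta\|+t^2W^2+\frac{tS^2}{2d}.$$
Apply this conditionally to the successive partial sums. By Markov's inequality, with probability at least $1-e^{-u}$,
$$F\Big(\sum_i\zeta_i\Big)\le d+\frac{mS^2}{2d}+m\|E\zeta\|+mtW^2+\frac ut.$$
Take $t=\min\{W^{-1}\sqrt{u/m},\,1/(4Q)\}$.
\end{proof}

A direct application of operator concentration to $L_\xx$ would lose a logarithm of the effective dimension. For $q<\infty$ we avoid this loss by grouping the inputs according to the size of $k(x)$: the groups with large $k(x)$ have small trace.

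\begin{prop}\label{prop.operator}
With probability at least $1-\eta/4$,
\begin{equation}\label{compare}
L+\la I\le C(L_\xx+\la I).
\end{equation}
\end{prop}
\begin{proof}
We use the following result \cite[Theorem 7.7.1]{Tropp}. If $Z_i$ are independent centered symmetric matrices with $\|Z_i\|\le z$ and $\sum_iEZ_i^2\le G$, then for $t\ge\|G\|^{1/2}+z/3$,
$$\Prob\Big\{\la_{\max}\Big(\sum_iZ_i\Big)\ge t\Big\}\le\frac{4\Tr G}{\|G\|}\exp\Big(-\frac{t^2/2}{\|G\|+zt/3}\Big).$$
Let $W_1,\ldots,W_m$ be i.i.d.\ positive operators with $\|W_i\|\le w$, trace class mean $T$, and average $\widehat T$. We claim that for $u\ge1$ and $\mu=10wu/m$,
\begin{equation}\label{chernoff}
\Prob\{T\not\le2\widehat T+\mu I\}\le\frac{8\Tr T}\mu\,e^{-u}.
\end{equation}
By compressing to an increasing sequence of finite-dimensional subspaces with dense union, it suffices to treat matrices. We may assume $\|T\|>\mu$, since otherwise the event is empty. Take
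$$Z_i=\frac1m(T+\mu I)^{-1/2}(T-W_i)(T+\mu I)^{-1/2},\qquad z=\frac1{10u},\qquad G=zT(T+\mu I)^{-1},\qquad t=\frac12.$$
Then $\|G\|\le z$ and $\Tr G/\|G\|\le2\Tr T/\mu$, and (\ref{chernoff}) follows.

Let $q<\infty$. For $j\ge0$ put $U_j=2^{-j}U$, and let $T_j$ be the mean of $\one\{U_{j+1}<k(x)\le U_j\}K_xK_x^*$. Apply (\ref{chernoff}) to these operators with $u_j=\ell+2q(j+1)$ and $\mu_j=10U_ju_j/m$. Since $\Tr T_j\le U_{j+1}^{1-q}$ and $mU^{-q}\le\ell\le u_j$,
$$\frac{\Tr T_j}{\mu_j}\le\frac{mU_{j+1}^{-q}}{20u_j}\le\frac{2^{q(j+1)}}{20}.$$
The failure probabilities therefore add up to at most $\frac25\eta\sum_{j\ge1}(2/e^2)^j\le\eta/4$. Moreover $\sum_j\mu_j=10U(2\ell+8q)/m\le C\delta$. Summing over $j$ and using (\ref{tails}), we obtain $L\le2L_\xx+C\delta I$, which implies (\ref{compare}).

For $q=\infty$, apply (\ref{chernoff}) once, with $w=1$ and $u=\ell+4Dm\la$. Then $40\la\le\mu\le50D\la$. By (\ref{range}) the failure probability is at most $\eta e^{-4Dm\la}/(5\la)\le\eta/5$.
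\end{proof}

\begin{prop}\label{prop.sample}
\begin{enumerate}[(i)]
\item Let $\xi=\frac1m\sum_i\chi(x_i)K_{x_i}(y_i-f_\HH(x_i))$. With probability at least $1-\eta^2$,
\begin{equation}\label{sample.noise}
\|(L+\la I)^{-1/2}\xi\|\le C\Big\{\Sigma\sqrt{\frac{\NNN(\la)}m}+(M+\Sigma)\sqrt{\frac\ell m}\Big\}.
\end{equation}
\item For fixed $f\in\HH$ and $\nu\ge1$, with probability at least $1-\eta^\nu$,
\begin{equation}\label{sample.design}
\|(L-L_\xx)f\|\le C\nu\big\{\delta\|f\|+\delta^a\|L^{1-a}f\|\big\}.
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
(i) Take $\zeta=\chi(x)(L+\la I)^{-1/2}K_x\epsilon$. Condition (\ref{noise}) gives $E(\|\epsilon\|^n|x)\le\frac12n!\Sigma^2M^{n-2}$ for $n\ge2$, and hence $E(\|\epsilon\|^2e^{\|\epsilon\|/(2M)}|x)\le8\Sigma^2$. We have $\|\zeta\|\le\sqrt{U/\la}\,\|\epsilon\|$ and $E\|(L+\la I)^{-1/2}K_x\|^2\le\NNN(\la)$. For $\|h\|\le1$ the function $\tilde h=(L+\la I)^{-1/2}h$ satisfies $\|\tilde h\|_\rho\le1$ and $\langle h,\zeta\rangle=\chi(x)\langle\tilde h(x),\epsilon\rangle$. So Proposition \ref{prop.bernstein} applies with
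$$Q=2M\sqrt{U/\la},\qquad S^2=8\Sigma^2\NNN(\la),\qquad W^2=8\Sigma^2,\qquad u=2\ell.$$
Since $E(K_x\epsilon)=0$, the Cauchy--Schwarz inequality and (\ref{tails}) give
$$|\langle h,E\zeta\rangle|=\big|E\big((1-\chi)\langle\tilde h(x),\epsilon\rangle\big)\big|\le\Sigma\sqrt{\ell/m}.$$
Finally $U\ell/(m\la)\le D^2$, so $Q\ell/m\le2DM\sqrt{\ell/m}$.

(ii) Take $\zeta=\chi(x)K_xK_x^*f-Lf$. Then $\|\zeta\|\le U\|f\|$, $\|E\zeta\|\le\delta\|f\|$, and
$$E\|\zeta\|^2\le E\big(\chi k\|f(x)\|^2\big)+\delta^2\|f\|^2.$$
Apply Proposition \ref{prop.bernstein} with $Q=U\|f\|$, $S^2=W^2=eE\|\zeta\|^2$ and $u=\nu\ell$. In view of (\ref{tails}), it remains to prove
\begin{equation}\label{variance}
\frac\ell mE\big(\chi k\|f(x)\|^2\big)\le C\delta^{2a}\|L^{1-a}f\|^2.
\end{equation}
For $q\le2$ the left side is at most $(\ell/m)U^{2-q}\|f\|^2=D^{2-q}\delta^2\|f\|^2$. For $q=\infty$ it is at most $\delta\|f\|_\rho^2$.

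Let $2<q<\infty$ and $\gamma=2(1-a)=(q-2)/(q-1)$. For $t>0$ write $f=f'+f''$ with $f'=\one_{[0,t]}(L)f$. Since $\|f''(x)\|^2\le k(x)\|f''\|^2$, condition (\ref{moment}) gives
$$E\big(\min\{1,tk^{q-1}\}\|f(x)\|^2\big)\le2\|f'\|_\rho^2+2t\|f''\|^2=2\langle f,\min\{L,t\}f\rangle.$$
Integrate against $t^{\gamma-2}dt$, using $\int_0^\infty\min\{1,tz\}t^{\gamma-2}dt=z^{1-\gamma}/(\gamma(1-\gamma))$ on both sides. Because $(q-1)(1-\gamma)=1$, the result is $E(k\|f(x)\|^2)\le2\langle f,L^\gamma f\rangle$. This proves (\ref{variance}).
\end{proof}

Operator monotonicity is used in \cite{BPR,RS} to compare $\phi(L)$ with $\phi(L_\xx)$. We compare spectral subspaces instead, in the manner of Davis and Kahan \cite{DK}, which requires nothing of $\phi$. Define
$$\Lambda(\la)=\max_{\la\le t\le1}\phi(t)\Big(\frac\delta t\Big)^a,$$
and for $j\ge0$ put $\mu_j=2^j\la$, $P_j=\one_{[0,\mu_j]}(L)$ and $\widehat P_j=\one_{[0,\mu_j/2]}(L_\xx)$.

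\begin{prop}\label{prop.subspace}
With probability at least $1-\eta/4$,
\begin{equation}\label{subspace}
\|\widehat P_jf_\HH\|\le\|P_jf_\HH\|+C(j+1)R\Lambda(\la)\qquad\text{for all }j\ge0.
\end{equation}
\end{prop}
\begin{proof}
Let $f_j=(I-P_j)f_\HH$ and $f_{jn}=(\mu_j/2)^nL^{-n-1}f_j$ for $n\ge0$, with the inverse taken on the range of $I-P_j$. These vectors are not random. We have
$$\widehat P_jL_\xx^nL^{-n}f_j-\widehat P_jL_\xx^{n+1}L^{-n-1}f_j=\widehat P_j(2L_\xx/\mu_j)^n(L-L_\xx)f_{jn}$$
and $\|\widehat P_jL_\xx^nL^{-n}f_j\|\le2^{-n}\|f_j\|$. Summing over $n$ gives
$$\|\widehat P_jf_j\|\le\sum_{n\ge0}\|(L-L_\xx)f_{jn}\|.$$
On the range of $I-P_j$ we have $L\ge\mu_j\ge\la\ge\delta/D$. Hence
$$\delta\|f_{jn}\|+\delta^a\|L^{1-a}f_{jn}\|\le(D+1)2^{-n}\delta^a\|L^{-a}f_j\|\le(D+1)2^{-n}R\Lambda(\la).$$
Apply (\ref{sample.design}) to each $f_{jn}$ with $\nu=j+n+2$. The failure probabilities add up to $\eta^2/(1-\eta)^2\le\eta/4$. Outside this event $\|\widehat P_jf_j\|\le C(j+1)R\Lambda(\la)$ for all $j$, and (\ref{subspace}) follows.
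\end{proof}

The next bound needs no assumption on the eigenvalues.

\begin{thm}\label{thm.bound}
Let $1<q\le\infty$, let $\phi$ be any index function, and let $\rho\in\PP^q_\phi$. Suppose that $g_\la$ is admissible for $(\phi,s)$ and that $\la$ satisfies (\ref{range}). Then, with confidence $1-\eta$, the estimator (\ref{estimator}) satisfies
$$\|f_{\zz,\la}-f_\HH\|_{(s)}\le C\la^s\Big\{R\phi(\la)+R\Lambda(\la)+\Sigma\sqrt{\frac{\NNN(\la)}{m\la}}+(M+\Sigma)\sqrt{\frac\ell{m\la}}\Big\}.$$
The constant depends only on $q,D,B,p$, and for the cut-off only on $q,D$.
\end{thm}
\begin{proof}
We work on the event where (\ref{compare}), (\ref{sample.noise}) and (\ref{subspace}) hold, which has probability at least $1-\eta$. Put $A=L_\xx+\la I$. By (\ref{compare}), for every $f\in\HH$,
$$\|f\|_{(s)}\le C\|A^sf\|,\qquad\|A^{-1/2}f\|\le C\|(L+\la I)^{-1/2}f\|.$$
The error is
$$f_{\zz,\la}-f_\HH=g_\la(L_\xx)\xi-r_\la(L_\xx)f_\HH.$$
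For the first term, $(t+\la)^{s+1/2}|g_\la(t)|\le B\la^{s-1/2}$, with $B=3$ for the cut-off. Therefore
$$\|A^sg_\la(L_\xx)\xi\|\le C\la^{s-1/2}\|(L+\la I)^{-1/2}\xi\|,$$
and (\ref{sample.noise}) gives the last two terms of the claimed bound.

For the cut-off, $r_\la(L_\xx)=\widehat P_0$. So (\ref{subspace}) gives
$$\|A^sr_\la(L_\xx)f_\HH\|\le(2\la)^sR\{\phi(\la)+C\Lambda(\la)\}.$$

In the other admissible case put $d=p-s$. Then $d>0$, because $t^d/\phi(t)$ is nondecreasing and $\phi(0)=0$. For $t\ge0$, each of the sums
$$\sum_{j\ge0}4^{-jd}\one\{t\le\mu_j/2\},\qquad\sum_{j\ge0}4^{-jd}\one\{t\le\mu_j\}$$
is comparable to $\min\{1,\la/t\}^{2d}$. Using the first sum, then (\ref{subspace}), and then the second sum, we obtain
\begin{align*}
\la^{-s}\|A^sr_\la(L_\xx)f_\HH\|&\le C\Big(\sum_j4^{-jd}\|\widehat P_jf_\HH\|^2\Big)^{1/2}
\le C\Big(\sum_j4^{-jd}\|P_jf_\HH\|^2\Big)^{1/2}+CR\Lambda(\la)\\
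&\le CR\sup_{0<t\le1}\min\{1,\la/t\}^d\phi(t)+CR\Lambda(\la).
\end{align*}
The supremum is $\phi(\la)$, since both $\phi(t)$ and $t^d/\phi(t)$ are nondecreasing.
\end{proof}

We now choose the parameter for the class $\PP^q_{\phi,b}$. From here on the constants may also depend on $\phi,b,\alpha,\beta,R,M,\Sigma$. For $\delta\le\la\le1$ define
\begin{equation}\label{phidelta}
\phi_\delta(\la)=\max\Big\{\phi(\la),\ \delta\max_{\la\le t\le1}\frac{\phi(t)}t\Big\},\qquad V(\la)=\sqrt{\frac{\max\{\la^{-1/b},\ell\}}{m\la}}.
\end{equation}
Both functions are continuous, $\phi_\delta\le1$, and $\phi_\delta(1)=1\ge V(1)$. We can therefore put
\begin{equation}\label{rate}
\la_*=\min\{\la\in[\delta,1]:\ \phi_\delta(\la)\ge V(\la)\},\qquad\varepsilon_s(m,\eta)=\la_*^s\,\phi_\delta(\la_*).
\end{equation}

When $2<q<\infty$ we shall assume that
\begin{equation}\label{regular}
\sup_{0<t\le1}\frac{\phi(t)}{t^{a-1/2}}<\infty\qquad\text{or}\qquad\sup_{0<\la\le t\le1}\frac{\phi(t)}{\phi(\la)}\Big(\frac\la t\Big)^a<\infty.
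\end{equation}
Here $1/2<a<1$, so (\ref{regular}) holds whenever $\phi(t)/\sqrt t$ is bounded or nonincreasing. By Potter's bounds it also holds for every $\phi$ that is regularly varying at zero. It thus includes the H\"older and logarithmic source conditions, rapidly decaying functions such as $e^{1-1/t}$, and all products of an operator monotone function with a Lipschitz function vanishing at zero.

\begin{thm}\label{thm.rate}
Let $1<q\le\infty$ and let $\phi$ be an index function. If $2<q<\infty$, assume (\ref{regular}). Let $g_\la$ be admissible for $(\phi,s)$ and take $D=1$. Then for every kernel, every $\rho\in\PP^q_{\phi,b}$ and all $e^{-m}\le\eta\le1/16$,
$$\Prob_\zz\big\{\|f_{\zz,\la_*}-f_\HH\|_{(s)}\le C\varepsilon_s(m,\eta)\big\}\ge1-\eta.$$
\end{thm}
\begin{proof}
For $q<\infty$, the parameter $\la_*$ satisfies (\ref{range}). For $q=\infty$ the estimator does not depend on $D$, and (\ref{range}) holds with $D=b$. Indeed, $V(\la_*)\le1$ gives $m\la_*\ge\la_*^{-1/b}\ge b^{-1}\log(1/\la_*)$. By Theorem \ref{thm.bound}, (\ref{effdim}) and $V(\la_*)\le\phi_\delta(\la_*)$, it suffices to show $\Lambda(\la_*)\le C\phi_\delta(\la_*)$.

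For $q\le2$ this is immediate, as $a=1$. Let $q>2$. The first alternative of (\ref{regular}), which is automatic for $q=\infty$, gives $\Lambda(\la_*)\le C\delta^a\la_*^{-1/2}\le CV(\la_*)$. The second gives $\Lambda(\la_*)\le C\phi(\la_*)(\delta/\la_*)^a\le C\phi(\la_*)$.
\end{proof}

\subsection{Lower rates for general learning algorithms}
The \emph{linear model} is the case where $Y=\RR$, $X$ is a Hilbert space with orthonormal basis $(e_n)_{n\ge1}$, and $K(x,x')=\langle x,x'\rangle$. Then $\HH=X$ and $k(x)=\|x\|^2$. For the rest of the paper we assume
\begin{equation}\label{slack}
\alpha<\beta,\qquad\sum_{n\ge1}\beta n^{-b}<1.
\end{equation}
The second inequality leaves room for unbounded inputs: if $\Tr L=1$, then (\ref{moment}) forces $k=1$ almost surely. A learning algorithm $\zz\mapsto f_\zz$ may return any measurable function on $X$; it must return an element of $\HH$ when $s=0$.

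We denote the Kullback--Leibler information by $\mathcal K$. As in \cite{DKPT}, we use a testing bound that accounts for both the dimension and the confidence level.

\begin{lemma}\label{lem.test}
Let $Q_1,\ldots,Q_N$ be probability measures, $N\ge2$, with $\mathcal K(Q_i,Q_j)\le\frac14\max\{\log N,\ell\}$ for all $i,j$. If $E_1,\ldots,E_N$ are disjoint events, then $\max_iQ_i(E_i^c)\ge\frac14e^{-\ell/4}$.
\end{lemma}
\begin{proof}
Let $\bar{\mathcal K}=\max_{i,j}\mathcal K(Q_i,Q_j)$. By the Bretagnolle--Huber inequality the maximum is at least $\frac14e^{-\bar{\mathcal K}}$, and by Fano's inequality it is at least $1-(\bar{\mathcal K}+\log2)/\log N$; see \cite[Chapter 2]{Tsybakov}. The first bound suffices if $\log N\le\ell$. Otherwise $\log N>\ell\ge4\log2$, and the second bound is at least $1/2$.
\end{proof}

The lower bounds in \cite{CDV,RS} keep the marginal fixed. In Cases 2 and 3 below the marginal varies with the target, through two large inputs that are absent from the sample with sufficient probability.

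\begin{thm}\label{thm.lower}
Consider the linear model. Let $1<q\le\infty$, let $\phi$ be any index function, and let $e^{-m}\le\eta\le1/16$. For every learning algorithm and each $s\in\{0,1/2\}$ there is $\rho\in\PP^q_{\phi,b}$ such that
$$\Prob_\zz\big\{\|f_\zz-f_\HH\|_{(s)}\ge c\,\varepsilon_s(m,\eta)\big\}\ge\eta.$$
\end{thm}
\begin{proof}
Write $\la=\la_*$ and $\varepsilon=c_2\phi_\delta(\la)$. Small constants $c_0,c_1,c_2$ will be chosen in this order. If $\la>\delta$, then $\phi_\delta(\la)=V(\la)$ by continuity. At least one of the following cases occurs.
\begin{itemize}
\item[] {\bf Case 1.} $\la>\delta$ and $\phi_\delta(\la)=\phi(\la)$.
\item[] {\bf Case 2.} $\la>\delta$ and $\phi_\delta(\la)=\delta\phi(t)/t$ for some $t\in[\la,1]$.
\item[] {\bf Case 3.} $\la=\delta$. Here also $\phi_\delta(\la)=\delta\phi(t)/t$ for some $t\in[\la,1]$.
\end{itemize}
For $0<u\le1$ let $n(u)$ be the largest $n$ with $\beta n^{-b}\ge u$, with $n(u)=1$ if $u>\beta$. Then
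\begin{equation}\label{index}
\beta u\le\beta n(u)^{-b}\le2^bu,\qquad\phi\big(\beta n(u)^{-b}\big)\ge\phi(\beta)\phi(u).
\end{equation}

In each case we choose a finite set $J$ of indices. There is a set $\mathcal S$ of at least $\max\{2,2^{|J|/8}\}$ unit vectors in $\operatorname{span}\{e_j:j\in J\}$ with mutual distances at least $1/\sqrt2$. For $|J|\ge8$ this is the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsybakov}, and otherwise we take two opposite vectors. For each $h\in\mathcal S$ we construct a marginal $\nu_h$ and a target $f_h$ such that
\begin{equation}\label{difference}
f_h-f_{h'}=\varepsilon(h-h').
\end{equation}
The measure $\rho_h$ is defined by $x\sim\nu_h$ and $y=f_h(x)+\sigma Z$, where $Z$ is an independent standard normal variable and $\sigma=\min\{M,\Sigma/2\}$. Since $E(e^{|Z|}-|Z|-1)<1$, condition (\ref{noise}) holds.

\medskip
\emph{Construction in Case 1.} Let $\nu_h$ give mass $\beta n^{-b}$ to $e_n$ for every $n$, and the remaining mass to $0$. Put $J=\{j:n(\la)/2<j\le n(\la)\}$ and $f_h=\varepsilon h$. By (\ref{index}), $\rho_h\in\PP^q_{\phi,b}$ if $c_2\le R\phi(\beta)$.

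\medskip
\emph{Construction in Cases 2 and 3.} Put $i=n(t)$ and $\mu=\beta i^{-b}$. Fix $c_0\in(0,1]$ with $(1+c_0)^{b+1}\le\beta/\alpha$. Let
$$c_1\le\min\Big\{\frac1{16},\ \frac\beta4,\ \beta-\alpha,\ \frac12\Big(1-\sum_n\beta n^{-b}\Big)\Big\}.$$
In Case 2 take
$$j_0=2n(\la),\qquad J=\{j:j_0\le j\le(1+c_0)j_0\},\qquad v=\alpha j_0^{-b},\qquad w=c_1\delta.$$
Since $v\asymp\la\ge\delta$, we can make $c_1$ so small that $w\le c_0v$. Then
\begin{equation}\label{flat}
\alpha j^{-b}\le v\le v+w\le\beta j^{-b}\qquad(j\in J).
\end{equation}
In Case 3 let $j$ be the smallest index with $\beta j^{-b}\le c_1\delta$, and take
$$J=\{j\},\qquad v=0,\qquad w=\beta j^{-b}.$$
In both cases $i\notin J$, $\ 2^{-b}c_1\delta\le w\le c_1\delta$, and $v+w\le\mu/2$. Define
$$\vartheta=\frac w{2(\mu-v-w)}\in\Big[\frac w{2\mu},\frac w\mu\Big],\qquad H=\Big(\frac m\ell\Big)^{1/q},\qquad\pi=\frac{2w}H\le\frac{2c_1\ell}m.$$
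The marginal $\nu_h$ has the following atoms, and the remaining mass is placed at $0$:
$$\begin{array}{c|ccccc}
\text{point}&e_n\ (n\notin J\cup\{i\})&e_j\ (j\in J)&e_i&\sqrt{H/2}\,(e_i+h)&\sqrt{H/2}\,(e_i-h)\\\hline
\text{mass}&\beta n^{-b}&v&\mu-w-w\vartheta/2&3\pi/4&\pi/4
\end{array}$$
We call the last two points \emph{rare}. All the listed masses are nonnegative. The operator $L$ determined by these atoms leaves the plane spanned by $e_i,h$ invariant, and acts there as
$$\begin{pmatrix}\mu-w\vartheta/2&w/2\\w/2&v+w\end{pmatrix}.$$
This matrix has the eigenvalue $\mu$, with eigenvector $e_i+\vartheta h$, and the eigenvalue $v+w(1-\vartheta/2)$. The other eigenvalues of $L$ are $v$, with multiplicity $|J|-1$, and $\beta n^{-b}$ for $n\notin J\cup\{i\}$.

The eigenvalues can thus be numbered so that the $n$-th lies in $[\alpha n^{-b},\beta n^{-b}]$. In Case 2 this follows from (\ref{flat}), and in Case 3 from $\vartheta\le c_1/\beta\le1-\alpha/\beta$. Decreasing rearrangement preserves these bounds, so (\ref{decay}) holds. Every listed point has norm at least $1$. Their total mass is therefore at most $\Tr L<1$, and $\nu_h$ is well defined. For $q<\infty$,
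$$\int\|x\|^{2q}d\nu_h\le\sum_n\beta n^{-b}+\pi H^q\le\sum_n\beta n^{-b}+2c_1\le1.$$
For $q=\infty$ we have $H=1$. So (\ref{moment}) holds in either case.

Put $f_h=(\varepsilon/\vartheta)(e_i+\vartheta h)$. Then (\ref{difference}) holds, and the source condition is satisfied as soon as $\sqrt2\,\varepsilon\le R\vartheta\phi(\mu)$. By (\ref{index}), $\vartheta\phi(\mu)\ge c\,\delta\phi(t)/t=c\,\phi_\delta(\la)$. Hence $\rho_h\in\PP^q_{\phi,b}$ for small $c_2$.

\medskip
\emph{Separation.} There is a measure $\underline\nu$, with $\underline\nu\le\nu_h$ for all $h$, such that
$$\|f_h-f_{h'}\|_{\LL^2_{\underline\nu}}\ge c\sqrt\la\,\varepsilon\qquad(h\ne h').$$
In Cases 1 and 2, take the restriction of $\nu_h$ to $\{e_j:j\in J\}$, where each point has mass $\asymp\la$. In Case 3 we have $\mathcal S=\{e_j,-e_j\}$, so both marginals have the same two rare points. Give each of them mass $\pi/4$. The squared distance is then $\pi H\varepsilon^2=2w\varepsilon^2\asymp\la\varepsilon^2$. In all cases we also have $\|f_h-f_{h'}\|_\HH\ge\varepsilon/\sqrt2$.

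Let $E_h$ be the event that $f_\zz$ is at distance less than $c\la^s\varepsilon$ from $f_h$, measured in $\HH$ if $s=0$ and in $\LL^2_{\underline\nu}$ if $s=1/2$. For small $c$ these events are disjoint. Outside $E_h$, the error $\|f_\zz-f_h\|_{(s)}$ under $\rho_h$ is at least $c\la^s\varepsilon$.

\medskip
\emph{Testing.} Let $\Omega$ be the event that the sample contains no rare point; in Case 1 put $\pi=0$. Its probability is $(1-\pi)^m\ge e^{-2\pi m}\ge e^{-\ell/4}$. Let $Q_h$ be the law of the sample under $\rho_h$, conditioned on $\Omega$. Under $Q_h$ the examples are i.i.d., and their marginal does not depend on $h$. By (\ref{difference}),
$$\mathcal K(Q_h,Q_{h'})=\frac{m\varepsilon^2}{2\sigma^2(1-\pi)}\sum_{j\in J}\nu_h(\{e_j\})\langle h-h',e_j\rangle^2.$$
This vanishes in Case 3. In Cases 1 and 2 it is at most
$$Cm\la\varepsilon^2=Cc_2^2\,m\la V(\la)^2=Cc_2^2\max\{\la^{-1/b},\ell\},$$
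while $\log|\mathcal S|\ge c|J|\ge c\la^{-1/b}$. So Lemma \ref{lem.test} applies for small $c_2$. For some $h$ we get
$$\rho_h^m(E_h^c)\ge\rho_h^m(\Omega)\,Q_h(E_h^c)\ge\tfrac14e^{-\ell/2}=\tfrac14\sqrt\eta\ge\eta.$$
Since $\la^s\varepsilon=c_2\varepsilon_s(m,\eta)$, the theorem follows.
\end{proof}

\subsection{Optimal rates and the sharp moment condition}
Under the hypotheses of Theorem \ref{thm.rate}, the upper and lower bounds agree. Thus $\varepsilon_s(m,\eta)$ is the minimax error at confidence $1-\eta$, up to constants, both for the linear model and for the worst case over all kernels. Under H\"older's source condition it is explicit.

\begin{corollary}\label{cor.holder}
Let $\phi(t)=t^r$ with $r>0$, put $\bar r=\min\{r,1\}$, and let $1<q\le\infty$. With $\ell$ and $\delta$ as in (\ref{delta}), the minimax errors at confidence $1-\eta$ in the RKHS-norm and in the $\LL^2$-norm are of the order
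\begin{align*}
\varepsilon_0(m,\eta)&=\max\Big\{m^{-\frac{br}{2br+b+1}},\ \Big(\frac\ell m\Big)^{\frac r{2r+1}},\ \delta^{\bar r}\Big\},\\
\varepsilon_{1/2}(m,\eta)&=\max\Big\{m^{-\frac{2br+b}{4br+2b+2}},\ \Big(\frac\ell m\Big)^{\frac12},\ \delta^{\bar r+\frac12},\ \delta^{\frac1{b+1}}m^{-\frac b{2b+2}}\Big\}.
\end{align*}
\end{corollary}
\begin{proof}
On $[\delta,1]$ we have $\phi_\delta(\la)=\max\{\la^r,\delta\}$. So $\la^s\phi_\delta(\la)$ is the maximum of the nondecreasing functions $\la^{r+s}$ and $\delta\la^s$. Likewise $\la^sV(\la)$ is the maximum of the nonincreasing functions $m^{-1/2}\la^{s-\frac12-\frac1{2b}}$ and $(\ell/m)^{1/2}\la^{s-\frac12}$. Each of the first two functions meets each of the last two once on $(0,\infty)$. All four are at most $\varepsilon_s$ at $\la_*$, so the four heights of intersection are at most $\varepsilon_s$. So is $\delta^s\phi_\delta(\delta)=\delta^{\bar r+s}$. One of these five numbers equals $\varepsilon_s$, because either $\la_*=\delta$ or $\phi_\delta(\la_*)=V(\la_*)$. Computing them gives the formulas.
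\end{proof}

The first term in each maximum is the classical rate. For $q<2$ and fixed $\eta$, no amount of smoothness gives a rate better than $m^{-(1-1/q)}$ in the RKHS-norm. In the $\LL^2$-norm the exponent stops at
$$\min\Big\{\frac32\Big(1-\frac1q\Big),\ \frac{b+2-2/q}{2b+2}\Big\}<\frac12.$$
Unlike the saturation of Tikhonov regularization, this limit applies to every algorithm.

We now return to the rates (\ref{classical}), with no regularity assumption on $\phi$. Following \cite{CDV,RS}, we say that an algorithm \emph{attains the rate $a_m$} in the norm $\|\cdot\|_{(s)}$ if
$$\lim_{\tau\to\infty}\limsup_{m\to\infty}\sup_{\rho\in\PP^q_{\phi,b}}\Prob_\zz\big\{\|f_\zz-f_\HH\|_{(s)}>\tau a_m\big\}=0.$$

\begin{thm}\label{thm.iff}
Let $1<q\le\infty$, let $\phi$ be any index function, and let $\la_m=\Psi^{-1}(m^{-1/2})$. The following are equivalent.
\begin{enumerate}[(i)]
\item In the linear model, some algorithm attains the rate $\sqrt{\la_m}\,\phi(\la_m)$ in the $\LL^2$-norm.
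\item As $m\to\infty$,
$$m^{-(1-1/q)}\max_{\la_m\le t\le1}\frac{\phi(t)}t=O\big(\phi(\la_m)\big).$$
\item For every kernel, each $s\in\{0,1/2\}$ and every scheme admissible for $(\phi,s)$, the untrimmed estimator with parameter $\la_m$ attains the rate $\la_m^s\phi(\la_m)$ in the norm $\|\cdot\|_{(s)}$.
\end{enumerate}
For $q\ge2$ they are also equivalent to
\begin{equation}\label{simple}
\phi(t)=O\Big(t^{\frac1{2(q-1)}-\frac1{2b}}\Big)\qquad(t\to0).
\end{equation}
\end{thm}
\begin{proof}
In this proof $\eta$ is fixed and the constants may depend on it, so $\delta\asymp m^{-(1-1/q)}$. We use repeatedly that $\phi(\la_m)=m^{-1/2}\la_m^{-\frac12-\frac1{2b}}$.

We first show that (ii) is equivalent to
\begin{equation}\label{working}
\delta\le C\la_m\qquad\text{and}\qquad\Lambda(\la_m)\le C\phi(\la_m).
\end{equation}
If (\ref{working}) holds, then $\delta/t\le C(\delta/t)^a$ for $t\ge\la_m$, and (ii) follows. Conversely, taking $t=\la_m$ in (ii) gives $\delta\le C\la_m$. For $q\le2$ the second inequality of (\ref{working}) is (ii) itself.

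For $q\ge2$ we have $\delta^a\asymp m^{-1/2}$, and (\ref{simple}) means that $\Psi(t)\le Ct^a$ on $(0,1]$. If $\delta\le C\la_m$, then $\Psi(\la_m)=m^{-1/2}\le C\la_m^a$. For $\la_{m+1}\le t\le\la_m$ this gives $\Psi(t)\le\sqrt2\,\Psi(\la_{m+1})\le Ct^a$. Hence (ii) implies (\ref{simple}). In turn, (\ref{simple}) gives $m^{-1/2}\le C\la_m^a$, that is $\delta\le C\la_m$, and
$$\Lambda(\la_m)\le C\delta^a\la_m^{-\frac12-\frac1{2b}}\le C\phi(\la_m).$$
This proves the claim, and also the last assertion of the theorem.

(ii)$\Rightarrow$(iii). Choose $D\ge b$, independent of $m$, such that $\delta\le D\la_m$ and, if $q<\infty$, $\ell D^{-q}\le\eta$. Since $\phi\le1$, we have $m\la_m\ge\la_m^{-1/b}\ge b^{-1}\log(1/\la_m)$. So $\la_m$ satisfies (\ref{range}). By Theorem \ref{thm.bound}, (\ref{effdim}) and (\ref{working}), the trimmed estimator has error at most $C\la_m^s\phi(\la_m)$ with confidence $1-\eta$. It differs from the untrimmed estimator with probability at most $m\rho_X\{k>U\}\le\eta$. As $\eta$ can be arbitrarily small, (iii) follows.

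(iii)$\Rightarrow$(i). The spectral cut-off is always admissible.

(i)$\Rightarrow$(ii). Take $\eta=1/16$. By Theorem \ref{thm.lower}, for all large $m$,
\begin{equation}\label{necessary}
\sqrt{\la_*}\,\phi_\delta(\la_*)\le C\sqrt{\la_m}\,\phi(\la_m)=Cm^{-1/2}\la_m^{-\frac1{2b}}.
\end{equation}
The left side is at least $\sqrt{\la_*}\,V(\la_*)\ge m^{-1/2}\la_*^{-1/(2b)}$. Hence $\la_*\ge c\la_m$, and then $\phi_\delta(\la_*)\le C\phi(\la_m)$ by (\ref{necessary}). The left side is also at least $\sqrt{\la_*}\,\phi(\la_*)$. As $\phi$ is nondecreasing, this gives $\la_*\le C\la_m$, and so $\delta\le C\la_m$. For $t\ge\la_*$ we have $\delta\phi(t)/t\le\phi_\delta(\la_*)$. For $\la_m\le t<\la_*$ we have $\delta\phi(t)/t\le C\phi(\la_*)\le C\phi_\delta(\la_*)$. This proves (ii).
\end{proof}

Let $\mathcal F$ be the class used in \cite{RS}: the products $\phi_1\phi_2$ with $\phi_1$ operator monotone, $\phi_2$ nondecreasing and Lipschitz, and $\phi_1(0)=\phi_2(0)=0$.

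\begin{corollary}\label{cor.thresholds}
The equivalent statements of Theorem \ref{thm.iff} hold
\begin{enumerate}[(a)]
\item for $\phi(t)=t^r$ if and only if $\displaystyle1-\frac1q\ge\frac{b\max\{1,r\}}{2br+b+1}$;
\item for every index function in $\mathcal F$ if and only if $q\ge2$;
\item for every index function if and only if $q\ge b+1$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $\phi(t)=t^r$ we have $\la_m=m^{-b/(2br+b+1)}$, and (ii) reads $m^{-(1-1/q)}=O(\la_m^{\max\{1,r\}})$. This is (a). Sufficiency in (b) and (c) follows from (\ref{simple}): functions in $\mathcal F$ are $O(t)$, and the exponent in (\ref{simple}) is below $1/2$ for $q\ge2$ and nonpositive for $q\ge b+1$. Necessity follows from (a) by letting $r\to\infty$ and $r\to0$, respectively; note that $t^r\in\mathcal F$ for $r\ge2$.
\end{proof}

The moment required in (a) is not monotone in the smoothness. It falls from $b+1$ near $r=0$ to $(3b+1)/(2b+1)$ at $r=1$, and then rises towards $2$.

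\begin{rem}(Related work: bounded kernels)
Theorem \ref{thm.iff} extends the optimal rates in Theorems 3.7 and 3.8(ii) of \cite{RS} from $q=\infty$ to $q\ge2$, and this range cannot be enlarged. It extends those of \cite[Corollary 3.4]{GS} to $q\ge b+1$, and to index functions that no finite qualification covers. For $q=\infty$ we have $\Lambda(\la)\le\sqrt{\ell/(m\la)}$, so Theorem \ref{thm.bound} gives
$$\|f_{\zz,\la}-f_\HH\|_{(s)}\le C\la^s\Big\{\phi(\la)+\sqrt{\frac{\NNN(\la)+\ell}{m\la}}\Big\}\qquad\text{if }m\la\ge\max\{\ell,\log(1/\la)\}.$$
The bounds of \cite{RS,GS} have $\NNN(\la)\ell^2$ in place of $\NNN(\la)+\ell$. They require $m\la^2\gtrsim\ell^2$ and $m\la\gtrsim\NNN(\la)\ell^2$, respectively. For ridge regression, an additive dependence on $\ell$ in the noise term appears in Hsu et al.\ \cite{HKZ}. The minimax error as a function of the confidence level is studied in other settings in \cite{DKPT,MVS}.
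\end{rem}

\begin{rem}(Related work: unbounded inputs)
The earlier results on unbounded inputs that we know of assume sub-Gaussian tails \cite{MMS}, or a comparison of fourth and second moments in every direction, such as $E\langle x,h\rangle^4\le C(E\langle x,h\rangle^2)^2$ \cite{Oliveira,YC}; see also \cite{DB}. Condition (\ref{moment}) concerns only the norm of the input and allows infinite fourth moments. Truncation by norm is a standard device in robust covariance estimation \cite{MZ}. Heavy tails in the noise, with a bounded kernel, are treated in \cite{MMMG}.
\end{rem}

\begin{rem}
The implication (ii)$\Rightarrow$(iii) of Theorem \ref{thm.iff} remains true when (\ref{noise}) is weakened to $E(\|\epsilon\|^2|x)\le\Sigma^2$. Indeed, the proof of Proposition \ref{prop.sample}(i) then gives $E\|(L+\la I)^{-1/2}\xi\|^2\le\Sigma^2(\NNN(\la)+\ell)/m$, and Markov's inequality suffices for fixed $\eta$.
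\end{rem}

\begin{rem}
The estimator of Theorem \ref{thm.rate} uses $\phi$, $b$, $q$ and $\eta$; we do not address adaptation. If $2<q<\infty$ and $\phi$ oscillates so much that (\ref{regular}) fails, Theorems \ref{thm.bound}, \ref{thm.lower} and \ref{thm.iff} still hold, but we have not determined the minimax error in general.
\end{rem}

\end{document}
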